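\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\wds}{WDS}
\DeclareMathOperator{\tw}{tw}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Non-elementary Step Numbers of the WDS Method\\ for Integral Forms with One Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Hou and Shao proved that weighted difference substitution (WDS) certifies a positive definite integral form in $O(\ln M)$ steps, where $M$ bounds the coefficients, and the number $n$ of variables and the degree $d$ are fixed. We show that if a single zero is allowed, then no elementary function of $M,n,d$ bounds the number of steps needed to make all coefficients nonnegative, even among the forms for which this number is finite. For $n\geq 322^h$ and $d\geq n^2\ln n$ we construct integral forms, positive on the simplex except at one vertex, whose step number is finite but exceeds an $(h-1)$-fold exponential of $\lfloor M/n^{d+9}\rfloor$. In ten variables and any fixed degree $d\geq 231$ we obtain forms whose step number has exact order $M$.\\[2mm]
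\textbf{Key words:}
integral form; weighted difference substitution; barycentric subdivision; lower bound\\[2mm]
\textbf{AMS subject classification (2020):} 26D05, 14Q30, 68W30

\section{Introduction}
A form with nonnegative coefficients is nonnegative on the standard simplex. Yang's \textbf{difference substitution} \cite{yang} tries to reduce a given inequality to this trivial case by repeated linear changes of variables. Yao \cite{yao} introduced \textbf{weighted difference substitution} (WDS), which amounts to barycentric subdivision. He proved that it terminates on every form that is \textbf{positive definite} (PD) on the simplex, and asked on which forms it fails to terminate. For PD integral forms, Hou and Shao \cite{hs} bounded the number of steps by an explicit function of the number $n$ of variables, the degree $d$ and the coefficient bound $M$. This function is logarithmic in $M$. They also recognize \textbf{positive semidefinite} (PSD) forms, but indirectly, from the absence of a refutation after a prescribed number of steps. Their theorem leaves open how long one may have to wait for the direct certificate, with nonnegative coefficients, when a form with zeros has one.

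The bound in \cite{hs} rests on the estimate of Jeronimo and Perrucci \cite{jp} for a positive minimum; see also \cite{emt}. Such estimates say nothing when the minimum is zero, and the related subdivision certificates in \cite{bcr,adhs} also assume strict positivity. For forms with zeros, obstructions are known. Xu and Yao \cite{xy} derived a necessary condition for termination from a majorization order on monomials, and Sloth \cite{sloth} gave a nonnegative polynomial that has no Bernstein certificate under subdivision. We know of no published family with fixed $n$ and $d$ on which WDS terminates but needs more than $O(\ln M)$ steps.

In this paper we construct such families, with step numbers exceeding any fixed tower of exponentials in $M$. Each form has only one zero. The diameters of the subsimplices shrink geometrically, so the delay has another source. The denominators in WDS create an exact equality between two decay rates whenever $r(r+k)=k(k+1)$, and Fibonacci numbers give infinitely many solutions of this equation. That equal rates in a block triangular system can cause polynomial growth is familiar as \emph{resonance} in the theory of switched systems \cite{cms,pj}. The triangular action of the substitutions on monomials, which we use to isolate the slow coefficients, also underlies \cite{xy}.

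\section{Main Result}
We use the notation of \cite{hs,yao}. Let $T_n$ be the $n\times n$ matrix whose $j$-th column has $1/j$ in the first $j$ places and $0$ elsewhere. Let $\Gamma_n$ consist of the $n!$ matrices obtained by permuting the rows of $T_n$. For a form $f$ in $n$ variables put
$$
\wds^{(m)}(f)=\{f(A_1\cdots A_m\mathbf y): A_1,\ldots,A_m\in\Gamma_n\}.
$$
The standard simplex is $\Delta_n=\{\mathbf x\in\mathbb R^n: x_j\geq0,\ \sum_j x_j=1\}$.

\begin{definition}
The step number $s(f)$ is the least $m\geq 0$ such that all coefficients of all forms in $\wds^{(m)}(f)$ are nonnegative. If there is no such $m$, then $s(f)=\infty$.
\end{definition}

Thus $s(f)<\infty$ is positive termination in the sense of \cite{yao}. The matrices in $\Gamma_n$ are nonnegative, so nonnegativity of all coefficients persists under further substitutions.

Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, and put
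$$
r_i=F_{6i-3}F_{6i-2},\qquad k_i=F_{6i-2}^2\qquad(i\geq1).
$$
The first two pairs are $(6,9)$ and $(1870,3025)$.

\begin{lemma}\label{lem:fib}
Let $(r,k)=(r_i,k_i)$. Then $r$ is even, $k$ is odd, $r_{i+1}\geq4k$, $k+1\leq322^i$, and
\begin{equation}\label{eq:res}
\frac{k+r}{k+1}=\frac kr,\qquad \frac{k+3}2\leq r\leq\frac{2k}3 .
\end{equation}
\end{lemma}

\begin{proof}
Cassini's identity gives $r(r+k)=kF_{6i-3}F_{6i-1}=k(k+1)$. The number $F_j$ is even exactly when $3\mid j$. The ratio $r/k=F_{6i-3}/F_{6i-2}$ lies in $[3/5,2/3]$. This gives $2r\geq k+3$ for $k\geq15$, and the pair $(6,9)$ is checked directly. The remaining claims follow from $F_{j+2}\geq2F_j$ and $F_j\leq\varphi^{j-1}$, where $\varphi$ is the golden ratio and $\varphi^{12}<322$.
\end{proof}

Fix integers $h\geq1$, $n\geq k_h+1$, $d\geq n^2\ln n$ and $N\geq1$. We build a form from the tail sums
$$
t_p=x_p+x_{p+1}+\cdots+x_n\qquad(1\leq p\leq n).
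$$
For $1\leq i\leq h$ let $C_i=\{r_i+1,r_i+3,\ldots,k_i\}$, and let
$$
K=\{2,\ldots,n\}\setminus\Bigl(\{c+1:c\in C_1\cup\cdots\cup C_h\}\cup\{k_i+2:i<h\}\Bigr).
$$
For $p\in K$, denote by $p^-$ and $p^+$ the previous and the next element of $K$, with $p^+=n+1$ for the last element. The integer interval $[p,p^+)$ has three elements if $p=k_i$ with $i<h$, two elements if $p$ is any other member of $C_1\cup\cdots\cup C_h$, and one element otherwise. Put
$$
a=|K|,\qquad a_p=|\{p'\in K:p'\geq p\}|,\qquad b=d-a-1,\qquad \Lambda=n^8N .
$$
Since $7\leq a\leq n-3$, we have $b>na\ln n$. Let $q_1=1$ and $q_{i+1}=t_{k_i+2}/t_{k_i}$ for $1\leq i<h$, and define
\begin{gather}
P=\prod_{p\in K}t_p,\qquad
g=P\cdot\Bigl(\sum_{i=1}^h q_i\sum_{c\in C_i}\frac{t_{c^-}}{t_c}-\Lambda\Bigr),\label{eq:g}\\
f=t_1t_2^{\,b}\,g+\Lambda t_2^{\,d}+\Lambda\sum_{p\in K\setminus\{2\}}t_p^{\,a_p+1}t_1^{\,d-a_p-1}.\label{eq:f}
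\end{gather}
All denominators cancel against factors of $P$, so $f$ is an integral form of degree $d$. For example, if $h=1$ and $n=10$, then
$$
g=t_2t_3t_4t_5\,(t_6^2t_9+t_6t_7^2-\Lambda t_6t_7t_9).
$$
Finally, write $\tw_1(N)=N$ and $\tw_{i+1}(N)=2^{\tw_i(N)}$.

\begin{theorem}\label{thm:main}
Suppose $h\geq1$, $n\geq F_{6h-2}^2+1$, $d\geq n^2\ln n$ and $N\geq1$ are integers, and let $f$ be the form \eqref{eq:f}. Then
\begin{enumerate}
\item the largest absolute value of a coefficient of $f$ lies between $N$ and $n^{d+9}N$, and $f$ is positive on $\Delta_n$ except for a zero at $(1,0,\ldots,0)^T$;
\item $s(f)<\infty$;
\item $s(f)>\tw_h(N)$;
\item if $h=1$ and $n=10$, then $s(f)=O(N)$, with a constant depending only on $d$.
\end{enumerate}
\end{theorem}

Let $C_{psd}(M,n,d)$ be the largest finite step number of an integral form of degree $d$ in $n$ variables with coefficients at most $M$ in absolute value. It is the best possible bound in an extension of \cite[Theorem 2.1(1)]{hs} to all forms that WDS certifies. The theorem has the following consequences.
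\begin{enumerate}
\item For $n\geq10$, $d\geq n^2\ln n$ and $M\geq n^{d+9}$, we have $C_{psd}(M,n,d)>\lfloor M/n^{d+9}\rfloor$. So the logarithmic dependence on $M$ already fails in ten variables.
\item For $n\geq322^h$, $d\geq n^2\ln n$ and $M\geq n^{d+9}$, we have $C_{psd}(M,n,d)>\tw_h(\lfloor M/n^{d+9}\rfloor)$.
\item There is no $j$ such that $C_{psd}(M,n,d)\leq\tw_j(M+n+d)$ for all $M,n,d$. To see this, take $h=j+1$, fix $n$ and $d$, and let $M\to\infty$. Hence $C_{psd}$ has no elementary upper bound.
\end{enumerate}
These statements concern the direct certificate and do not affect the indirect test of \cite{hs}. Our towers have height logarithmic in $n$, and the degree grows with $n$. We do not determine whether $C_{psd}$ is computable.

\section{Estimate for decay rates of averaged lists}
In this section $(r,k)$ is one of the pairs $(r_i,k_i)$. A \emph{list} on an integer interval $Y=\{p,\ldots,p'\}$ is a family of positive numbers $(u_j)_{j\in Y}$. A \emph{move} chooses a permutation $\pi$ of $Y$ and replaces the list by
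\begin{equation}\label{eq:move}
u_j'=\frac{u_{\pi(p)}+\cdots+u_{\pi(j)}}{j}\qquad(j\in Y).
\end{equation}
The denominator is $j$, not the number of summands. On $\{r\}$, a move divides the single entry by $r$. On $\{k,k+1\}$, putting the larger entry first turns the entries $k,r$ into $k/r,1$ (up to order), by \eqref{eq:res}. So these entries are also divided by $r$. We first show that no sequence of moves gives slower decay, unless a third position takes full part.

\begin{lemma}\label{lem:upper}
Along an infinite sequence of moves on $Y$, the entries after $m$ moves are $O(r^{-m})$ in each of the following cases:
\begin{enumerate}
\item $Y=\{k,k+1\}$;
\item $Y=\{k,k+1,k+2\}$ and every permutation fixes $k+2$;
\item $Y=\{k,k+1,k+2\}$ and every permutation fixes $k$.
\end{enumerate}
In the first case, if both initial entries are $1$, the sum of the entries is at most $(1+k/r)r^{-m}$.
\end{lemma}

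\begin{proof}
Say that a pair is \emph{below} $\mu$ if its larger entry is at most $\mu k$ and its smaller entry is at most $\mu r$.

In case 1, a move turns a pair below $\mu$ into one entry at most $\mu$ and one entry at most $\mu(k+r)/(k+1)=\mu k/r$. The new pair is therefore below $\mu/r$. The pair $(1,1)$ is below $1/r$, which gives the last assertion.

In case 2, the first two entries evolve as in case 1. The number $z_m=r^mu_{k+2}$ satisfies $z_{m+1}\leq\frac r{k+2}(z_m+O(1))$, so it is bounded.

In case 3, $u_k=\beta k^{-m}$ for a constant $\beta$. If the other two entries are below $\mu_m$, the calculation of case 1 shows that after the next move they are below $\mu_{m+1}=\mu_m/r+\beta k^{-m}$. Since $r<k$, the sequence $r^m\mu_m$ is bounded.
\end{proof}

Next we steer lists along prescribed rates. For an integer $\tau\geq0$ and $r\leq c\leq k$, put
$$
E_c(m)=r^{-m}\exp\Bigl(\frac{(c-r)(m-\tau)_+}{k^2}\Bigr),\qquad\text{where }z_+=\max(z,0).
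$$

\begin{lemma}\label{lem:steer}
Start with all entries equal to $1$.
\begin{enumerate}
\item If $r<c\leq k-2$, moves on $\{c,c+1\}$ can be chosen so that, for every $m$, both entries after $m$ moves lie between $E_c(m)/k^2$ and $k^2E_c(m)$.
\item Moves on $\{k,k+1,k+2\}$ can be chosen so that the first $\tau$ of them fix $k+2$, all entries are at least $r^{-m}/2$ for $m\leq\tau$, and all entries are at least $E_k(m)/6$ for every $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:res}, $(k-r)/k^2\leq\frac1{2k}\leq\frac1{k+3}\leq\ln\frac{k+3}{k+2}$. Hence for $r\leq c\leq k$,
\begin{equation}\label{eq:rate}
\frac1r\leq\frac{E_c(m+1)}{E_c(m)}\leq\frac{k+3}{r(k+2)}
\leq\min\Bigl\{\frac{k+1}{r(k-1)},\frac2{k+2}\Bigr\}<1 .
\end{equation}

(1) Write $E=E_c(m)$ and $E'=E_c(m+1)$, and let $\alpha\geq\beta$ be the entries. We maintain
\begin{equation}\label{eq:inv}
\alpha\leq c\beta,\qquad \beta\leq rE,\qquad \alpha\geq E/k,\qquad \beta\geq rE/k^2 .
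\end{equation}
These inequalities hold initially and imply the assertion.

If $\beta\geq E$, put the smaller entry first. The new entries are $\beta'=\beta/c$ and $\alpha'=(\alpha+\beta)/(c+1)$, and $\beta'\leq\alpha'\leq\beta=c\beta'$. Also $\beta'\leq E\leq rE'$ and $\alpha'\geq\beta'\geq E'/k$. So \eqref{eq:inv} is preserved.

If $\beta<E$, put the larger entry first. Now $\beta'=\alpha/c$ and $\alpha'=(\alpha+\beta)/(c+1)$. From $\beta\leq\alpha\leq c\beta$ we get $\beta'\leq\alpha'\leq2\beta'$ and $\beta'\leq\beta<rE'$. By \eqref{eq:res} and \eqref{eq:rate},
$$
\alpha'\geq\frac{E}{k^2}\cdot\frac{k+r}{k-1}=\frac Ek\cdot\frac{k+1}{r(k-1)}\geq\frac{E'}k,
\qquad
\beta'\geq\frac E{k^2}\cdot\frac k{k-2}\geq\frac E{k^2}\cdot\frac{k+1}{k-1}\geq\frac{rE'}{k^2}.
$$
Again \eqref{eq:inv} is preserved.

(2) In the first $\tau$ moves, fix $k+2$ and put the larger of the other two entries first. By induction and \eqref{eq:res}, these two entries, in decreasing order, are at least $r^{-m}$ and $(r/k)r^{-m}\geq r^{-m}/2$. For $1\leq m\leq\tau$, the third entry is at least
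$$
\frac{(1+r/k)\,r^{-(m-1)}}{k+2}=\frac{k+1}{k+2}\,r^{-m}\geq\frac{r^{-m}}2 .
$$
From then on, arrange all three entries in decreasing order. If they are at least $3\nu,2\nu,\nu$, then the new entries, in reverse order, are at least $\frac{6\nu}{k+2},\frac{5\nu}{k+1},\frac{3\nu}k$. So the same bounds hold with $2\nu/(k+2)$ in place of $\nu$. We start from $\nu=r^{-\tau}/6$ and apply \eqref{eq:rate}.
\end{proof}

\section{WDS and layers of vertices}
A \emph{cell of level $m$} is a product $V=A_1\cdots A_m$ with $A_l\in\Gamma_n$. We also regard it as the subsimplex of $\Delta_n$ whose vertices are the columns $\mathbf v_1,\ldots,\mathbf v_n$ of $V$. Its \emph{children} $VA$, $A\in\Gamma_n$, have the vertices
\begin{equation}\label{eq:child}
\mathbf v_j'=\frac{\mathbf v_{\pi(1)}+\cdots+\mathbf v_{\pi(j)}}j\qquad(1\leq j\leq n),
\end{equation}
where $\pi$ is any permutation of $\{1,\ldots,n\}$. We have $t_p(V\mathbf y)=\sum_jt_p(\mathbf v_j)y_j$, and in particular $t_1(V\mathbf y)=\sum_jy_j$. The first claim below is the usual diameter estimate for barycentric subdivision \cite{spanier}.

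\begin{lemma}\label{lem:osc}
On a cell of level $m$, each $t_p$ varies by at most $(1-1/n)^m\leq e^{-m/n}$. Each nonzero value $t_p(\mathbf v_j)$ is at least $n^{-m}$.
\end{lemma}

\begin{proof}
For $j<l$ we have $\mathbf v_l'-\mathbf v_j'=(1-j/l)(\mathbf w-\mathbf v_j')$ for a point $\mathbf w$ of the parent cell. Both claims now follow from \eqref{eq:child} by induction.
\end{proof}

\begin{lemma}\label{lem:rho}
For every cell there are integers $\rho_1\leq\cdots\leq\rho_n$, with $1\leq\rho_p\leq p$, such that $t_p(\mathbf v_j)>0$ exactly when $j\geq\rho_p$. On passing to a child, $\rho_p$ does not increase. It stays the same exactly when $\pi$ preserves $\{1,\ldots,\rho_p-1\}$.
\end{lemma}

\begin{proof}
At level $0$ we have $\rho_p=p$. By \eqref{eq:child}, $t_p(\mathbf v_j')=0$ exactly when $\pi(1),\ldots,\pi(j)$ are all smaller than $\rho_p$. Monotonicity in $p$ follows from $t_{p+1}\leq t_p$.
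\end{proof}

Put $\rho_{n+1}=n+1$. For $p\in K$ define the \emph{layer} $Y_p$ and its \emph{mass} $\sigma_p$ by
$$
Y_p=\{j:\rho_p\leq j<\rho_{p^+}\},\qquad \sigma_p=\sum_{j\in Y_p}t_p(\mathbf v_j).
$$
Call a step from a cell to a child \emph{regular} if it leaves $\rho_p$ unchanged for all $p\in K$. The permutation of a regular step preserves every layer. When all layers are nonempty and $c\in C_1\cup\cdots\cup C_h$, let $J_c$ and $\overline J_c$ be the minimum and the maximum of $t_{c^-}(\mathbf v_j)/t_c(\mathbf v_j)$ over $j\in Y_c$.

\begin{lemma}\label{lem:regular}
Suppose all layers are nonempty, and mark the values after a regular step by primes.
\begin{enumerate}
\item For $p\in K$, the list $(t_p(\mathbf v_j))_{j\in Y_p}$ undergoes the move \eqref{eq:move} given by the restriction of $\pi$ to $Y_p$.
\item For $i<h$, the new values of $q_{i+1}$ at the vertices indexed by $Y_{k_i}$ lie between the least and the greatest of the old ones.
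\item For $c\in C_1\cup\cdots\cup C_h$,
$$
J_c'\geq J_c+\frac{\sigma_{c^-}}{\sigma_c},\qquad
\overline J_c'\leq\overline J_c+\frac{\sigma_{c^-}}{\min_{j\in Y_c}t_c(\mathbf v_j)} .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in Y_p$, the set $I=\{\pi(\rho_p),\ldots,\pi(j)\}$ is a nonempty subset of $Y_p$, and
$$
j\,\mathbf v_j'=\sum_{l<\rho_p}\mathbf v_l+\sum_{l\in I}\mathbf v_l .
$$
Every $t_{p'}$ with $p'\geq p$ vanishes on the first sum. This proves (1) and (2). For $p=c$, the value of $t_{c^-}$ on the first sum is $\sigma_{c^-}$, so
$$
\frac{t_{c^-}(\mathbf v_j')}{t_c(\mathbf v_j')}
=\frac{\sum_{l\in I}t_{c^-}(\mathbf v_l)}{\sum_{l\in I}t_c(\mathbf v_l)}
+\frac{\sigma_{c^-}}{\sum_{l\in I}t_c(\mathbf v_l)} .
$$
The first fraction on the right lies in $[J_c,\overline J_c]$, and (3) follows.
\end{proof}

Call a monomial $\prod_{p\in K}y_{j_p}$ \emph{transversal} if $j_p\in Y_p$ for every $p\in K$.

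\begin{lemma}\label{lem:coef}
For a transversal monomial put $\mathbf w_p=\mathbf v_{j_p}$, $Q_1=1$ and $Q_{i+1}=q_{i+1}(\mathbf w_{k_i})$. Its coefficient in $g(V\mathbf y)$ is
\begin{equation}\label{eq:coef}
\Bigl(2\sum_{i=1}^hQ_i\sum_{c\in C_i}\frac{t_{c^-}(\mathbf w_c)}{t_c(\mathbf w_c)}-\Lambda\Bigr)\prod_{p\in K}t_p(\mathbf w_p).
\end{equation}
\end{lemma}

\begin{proof}
The indices $j_p$ are distinct. So for linear forms $\ell_p$, the coefficient of the monomial in $\prod_{p\in K}\ell_p(V\mathbf y)$ is the permanent of the matrix $(\ell_p(\mathbf w_{p'}))_{p,p'\in K}$. For $P$ this matrix is upper triangular, with permanent $\prod_pt_p(\mathbf w_p)$.

The term $Pq_it_{c^-}/t_c$ is obtained from $P$ by replacing factors. If $i>1$, then $t_{k_{i-1}}$ is replaced by $t_{k_{i-1}+2}$. This keeps the matrix triangular and multiplies one diagonal entry by $Q_i$. Next $t_c$ is replaced by $t_{c^-}$. The matrix becomes block triangular, with one $2\times2$ block in the adjacent positions $c^-,c$, which were not involved in the first replacement. The two rows of this block are equal, and its permanent is $2t_{c^-}(\mathbf w_{c^-})t_{c^-}(\mathbf w_c)$. Summing over the terms of \eqref{eq:g} gives \eqref{eq:coef}.
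\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take the four assertions in order.

\medskip
(I) The form $f$ is a linear combination of products of $d$ tail sums. The absolute values of the weights add up to at most $a+(a+1)\Lambda\leq n\Lambda$. So the coefficients of $f$ are at most $n^{d+1}\Lambda=n^{d+9}N$ in absolute value. The coefficient of $x_2^d$ is $\Lambda\geq N$.

On $\Delta_n$ we have $t_1=1$ and $g\geq-\Lambda P\geq-\Lambda t_2t_3^{a-1}$. Since $a(b+1)\geq d$, the arithmetic-geometric mean inequality gives
$$
t_2^{\,b+1}t_3^{\,a-1}\leq\tfrac1a\,t_2^{\,a(b+1)}+t_3^{\,a}\leq\tfrac12t_2^{\,d}+t_3^{\,a}.
$$
The term with $p=3$ in \eqref{eq:f} is $\Lambda t_3^a$. Therefore
\begin{equation}\label{eq:pos}
f\geq\tfrac12\Lambda t_2^{\,d}\quad\text{on }\Delta_n .
\end{equation}
The only zero of $t_2$ on $\Delta_n$ is $(1,0,\ldots,0)^T$, and $f$ vanishes there.

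\medskip
(II) Call a cell $V$ \emph{certified} if all coefficients of $f(V\mathbf y)$ are nonnegative. Descendants of certified cells are certified. We need two criteria.

\smallskip
\emph{Criterion A. If a cell of level $m$ has $\rho_2=1$, then its descendants of level $m'\geq n(md\ln n+\ln(2nd))$ are certified.}

By Lemma \ref{lem:osc}, $t_2\geq n^{-m}$ on the cell. Take such a descendant, with vertices $\mathbf v_j$, and a point $\mathbf x$ in it. Consider a product $\ell_1\cdots\ell_d$ of tail sums. After substitution, each of its coefficients, divided by the corresponding multinomial coefficient, is an average of numbers $\ell_1(\mathbf v_{j_1})\cdots\ell_d(\mathbf v_{j_d})$. All factors lie in $[0,1]$, so by Lemma \ref{lem:osc} these numbers differ from $\ell_1(\mathbf x)\cdots\ell_d(\mathbf x)$ by at most $de^{-m'/n}$. By \eqref{eq:pos}, the coefficients of the substituted form $f$, normalized in the same way, are at least
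$$
f(\mathbf x)-n\Lambda de^{-m'/n}\geq\Lambda\bigl(\tfrac12n^{-md}-nde^{-m'/n}\bigr)\geq0 .
$$

\smallskip
\emph{Criterion B. There is $m_1$, independent of $N$, with the following property. If a cell $V$ of level $m\geq m_1$ has $\rho_2=2$, and no transversal monomial has a negative coefficient in $g(V\mathbf y)$, then $V$ is certified.}

Regard all forms as forms in $\mathbf y$, and write $\succeq$ for coefficientwise inequality. A monomial with a negative coefficient in $g$ must occur in $P$. So for each $p\in K$ it has at least $a_p$ factors $y_j$ with $j\geq\rho_p$, counted with multiplicity. If equality held for every $p$, the monomial would be transversal. Hence for some $p$ it has at least $a_p+1$ such factors, and $p\neq2$ because $a_2=a$. By Lemma \ref{lem:osc}, its coefficient in $t_p^{a_p+1}t_1^{a-a_p-1}$ is at least $n^{-ma}$. Its coefficient in $P$ is at most $a!$, since $t_1^a\succeq P$. Thus
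$$
g\succeq-\Lambda\,a!\,n^{ma}\sum_{p\in K\setminus\{2\}}t_p^{\,a_p+1}t_1^{\,a-a_p-1}.
$$
As $t_2(\mathbf v_1)=0$, Lemma \ref{lem:osc} also gives $e^{-m/n}t_1\succeq t_2\succeq0$. Consequently
$$
f\succeq\Lambda\bigl(1-a!\,n^{ma}e^{-mb/n}\bigr)\sum_{p\in K\setminus\{2\}}t_p^{\,a_p+1}t_1^{\,d-a_p-1}.
$$
Since $b>na\ln n$, the factor in parentheses is positive for all large $m$. This proves Criterion B.

\smallskip
Now suppose $s(f)=\infty$. By K\"onig's lemma there is an infinite sequence of uncertified cells, each a child of the one before. By Criterion A they all have $\rho_2=2$. By Lemma \ref{lem:rho}, the numbers $\rho_1,\ldots,\rho_n$ are eventually constant. We consider only the levels $m$ beyond that point, so that all steps are regular. By Criterion B transversal monomials exist, so all layers are nonempty. Hence $\rho_p$ is strictly increasing in $p\in K$. Together with $\rho_p\leq p$, this gives
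\begin{equation}\label{eq:next}
p,\,p+1\in K\ \text{ and }\ \rho_p=p\quad\Longrightarrow\quad\rho_{p+1}=p+1 .
\end{equation}
In particular $\rho_{r_1}=r_1$, because $2,\ldots,6\in K$. By Lemma \ref{lem:regular}(3), each sum $S_i=\sum_{c\in C_i}J_c$ is nondecreasing in $m$.

\smallskip
\emph{Claim. If $\rho_{r_i}=r_i$ and $S_i$ is bounded, then $i<h$, $\rho_{r_{i+1}}=r_{i+1}$, and the values of $q_{i+1}$ at the vertices indexed by $Y_{k_i}$ are bounded away from zero.}

Write $(r,k)=(r_i,k_i)$. By \eqref{eq:next}, $Y_r=\{r\}$, so $r^m\sigma_r$ is a positive constant. Since $S_i$ is bounded, Lemma \ref{lem:regular}(3) gives $\sigma_{c^-}/\sigma_c\to0$ for every $c\in C_i$. Multiplying these ratios, we obtain
\begin{equation}\label{eq:slow}
r^m\sigma_c\to\infty\qquad(c\in C_i).
\end{equation}
A layer consisting of a single position $j>r$ has mass $O(j^{-m})$. So each $Y_c$ with $c\in C_i$ has at least two elements. Starting from $\rho_{r+1}=r+1$ and using $\rho_c\leq c$, we find $\rho_c=c$ for all $c\in C_i$.

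Thus $Y_k$ is $\{k,k+1\}$ or $\{k,k+1,k+2\}$, and the latter is possible only if $i<h$. Lemma \ref{lem:upper}(1) and \eqref{eq:slow} exclude the former. Hence $i<h$ and $\rho_{k+3}=k+3$. All integers from $k+3$ to $r_{i+1}$ belong to $K$, so \eqref{eq:next} gives $\rho_{r_{i+1}}=r_{i+1}$.

We also have $k=\rho_k\leq\rho_{k+2}\leq k+2$. By Lemma \ref{lem:rho}, every permutation fixes $k+2$ if $\rho_{k+2}=k+2$, and every permutation fixes $k$ if $\rho_{k+2}=k+1$. Both cases contradict \eqref{eq:slow}, by Lemma \ref{lem:upper}(2) and (3). Therefore $\rho_{k+2}=k$, and $q_{i+1}$ is positive at all three vertices of the layer. By Lemma \ref{lem:regular}(2), the least of these three values never decreases. The claim is proved.

\smallskip
Applying the claim for $i=1,2,\ldots$ shows that $S_1,\ldots,S_h$ cannot all be bounded. Let $S_i$ be the first unbounded one. Then $S_i\to\infty$, and there is $\delta>0$ such that $Q_i\geq\delta$ for every transversal monomial at every level considered. The first factor of \eqref{eq:coef} is at least $2\delta S_i-\Lambda$, which is eventually positive. Criterion B then certifies a cell of our sequence, a contradiction. Hence $s(f)<\infty$.

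\medskip
(III) Put $\tau_i=2\tw_i(N)$. We exhibit an uncertified cell of level $\tau_h$. Use only permutations that fix $1$ and preserve each interval $[p,p^+)$, $p\in K$. Then all steps are regular, $\rho_p=p$ for $p\in K$, and the layers are these intervals. Their lists start with all entries equal to $1$, and moves on different layers can be chosen independently.

On the layers $Y_c$ with $c\in C_i$, use the moves of Lemma \ref{lem:steer} with $(r,k,\tau)=(r_i,k_i,\tau_i)$. For the two-element layer $Y_{k_h}$, this means the restrictions to $\{k_h,k_h+1\}$ of the first $\tau_h$ moves in part (2) of that lemma. The single entry on $Y_r$ is $r^{-m}=E_r(m)$. So for $c\in C_i$ and $m\leq\tau_h$,
$$
\frac{\sigma_{c^-}}{\min_{j\in Y_c}t_c(\mathbf v_j)}\leq\frac{2k^2E_{c^-}(m)}{E_c(m)/k^2}
\leq2k^4e^{-(m-\tau)_+/k^2}.
$$
Initially $\overline J_c=1$. Since $\sum_{m\geq0}e^{-(m-\tau)_+/k^2}\leq\tau+k^2+1$ and $\tau\geq2$, Lemma \ref{lem:regular}(3) yields
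$$
\overline J_c\leq1+2k^4(\tau+k^2+1)\leq2k^6\tau .
$$
By \eqref{eq:res}, $|C_i|=(k-r+1)/2\leq k/4$. Hence at level $\tau_h$,
\begin{equation}\label{eq:J}
2\sum_{c\in C_i}\overline J_c\leq n^7\tau_i\qquad(1\leq i\leq h).
\end{equation}

Let $i<h$, and keep the notation $(r,k,\tau)$. The first $\tau$ permutations preserve $\{1,\ldots,k+1\}$ and fix $k+2$. So at level $\tau$, the form $t_{k+2}$ vanishes at $\mathbf v_k$ and $\mathbf v_{k+1}$, and equals $(k+2)^{-\tau}$ at $\mathbf v_{k+2}$. Also $t_k(\mathbf v_{k+2})\geq r^{-\tau}/2$. By Lemma \ref{lem:regular}(2), every transversal monomial at level $\tau_h$ therefore has
\begin{equation}\label{eq:Q}
Q_{i+1}\leq2\Bigl(\frac23\Bigr)^{\tau_i}=2\Bigl(\frac49\Bigr)^{\tw_i(N)}
\leq\frac2{\tw_{i+1}(N)}=\frac4{\tau_{i+1}} .
\end{equation}
Since $n>4h$, it follows from \eqref{eq:J} and \eqref{eq:Q} that the first factor of \eqref{eq:coef} is at most
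$$
n^7\bigl(2N+4(h-1)\bigr)-n^8N<0 .
$$
So in the resulting cell $V$, the monomial $\prod_{p\in K}y_p$ has a coefficient $\gamma<0$ in $g(V\mathbf y)$.

Consider the monomial $y_1y_2^{\,b}\prod_{p\in K}y_p$ in $f(V\mathbf y)$. It does not occur in $t_2^d$, which is free of $y_1$. For $p\in K\setminus\{2\}$ it does not occur in $t_p^{a_p+1}t_1^{d-a_p-1}$, because it has only $a_p$ factors $y_j$ with $j\geq p$. Finally, $g$ is $t_2$ times a form of degree $a-1$ in $y_3,\ldots,y_n$. Thus in $t_1t_2^bg$ the factor $t_1$ must supply $y_1$, and each factor $t_2$ must supply $y_2$. The coefficient is therefore $t_2(\mathbf v_2)^b\gamma<0$. Hence $s(f)>\tau_h>\tw_h(N)$.

\medskip
(IV) Let $h=1$ and $n=10$, so that $K=\{2,3,4,5,6,7,9\}$ and $C_1=\{7,9\}$. Put $L=\max(\Lambda,m_1)=O(N)$ and $m=26L+1$. By Criterion A, it is enough to show that every cell of level $m$ with $\rho_2=2$ is certified.

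By Criterion B we may assume that all its layers are nonempty. Then the cell and all its ancestors have $\rho_p=p$ for $p\leq7$ and $\rho_9\in\{8,9\}$. At level $l$ they have $\sigma_6=6^{-l}$. Let $m_0\leq m$ be the last level at which $\rho_9=9$.

Suppose $m_0\geq L$. The first $m_0$ steps are regular, and Lemma \ref{lem:upper} gives $\sigma_9\leq\frac52\,6^{-l}$ for $l\leq m_0$. Each of these steps increases $J_7+J_9$ by at least
$$
\frac{\sigma_6}{\sigma_7}+\frac{\sigma_7}{\sigma_9}\geq2\sqrt{\frac{\sigma_6}{\sigma_9}}>1 .
$$
So $J_7+J_9\geq\Lambda$ at level $m_0$. By Lemma \ref{lem:coef} and Criterion B, the ancestor at that level is certified.

Suppose $m_0<L$. From level $m_0+1$ on, all steps are regular and $Y_7=\{7\}$, so $\sigma_7\leq7^{L-l}$ at level $l$. Apply Lemma \ref{lem:regular}(3) to the last step. Since $(7/6)^{13}>7$, at level $m$ we have
$$
J_7\geq(7/6)^{26L}\,7^{-L}\geq7^L\geq\Lambda .
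$$
Again Lemma \ref{lem:coef} and Criterion B certify the cell.
\end{proof}

\end{document}
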